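# On the Limits of Control Variates in the Left-Tail Simulation of the Sum of Correlated Log-normal Variates

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-shifting importance sampling combined with a one-dimensional control variate estimates the left-tail of a sum of correlated Log-normal variates with vanishing relative error, provided that one summand dominates. We determine how far this scheme can be improved. We fix any positive definite covariance matrix and let the threshold tend to zero. We allow any mixture of $K$ mean shifts and any $K$ control variates, each an exponential times an arbitrary function of $d$ linear forms, with $d$ less than the number of summands. For fixed $K$, we find the exact order of the least relative variance. When $d$ is below an effective dimension determined by the covariance matrix, we also find a sharp threshold for $K$. Below it, the best variance reduction factor over an optimal single mean shift tends to one. Above it, this factor tends to infinity. In particular, for $d=1$ and fixed $K$, the known estimator is rate-optimal under its dominance assumption, and that assumption is necessary for bounded relative error.

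## 1 Introduction

The probability that a sum of $N$ correlated Log-normal variates falls below a small threshold $\gamma$ describes the outage of diversity receivers and the price of digital basket and Asian options. It has no closed form and is commonly estimated by importance sampling (IS). The number of samples needed is proportional to the relative variance of the estimator. Throughout, $\ell=\log(1/\gamma)$.

Gulisashvili and Tankov [6] shifted the mean of the underlying Gaussian vector. Under a nondegeneracy condition, they bounded the relative variance by a power of $\ell$. Alouini, Ben Rached, Kammoun and Tempone [1] added a control variate built from one summand. Under their Assumption A, which makes that summand dominant, the relative variance vanishes. Their proof bounds its main term by a constant times $\gamma^{a/2}\ell^{3/2}$, where $a>0$ depends on the covariance matrix. Botev, Salomone and Mackinlay [3] obtained vanishing relative error under the same assumption with a sequential sampler, and logarithmic efficiency in general. For smooth Gaussian rare events, recent works [9, 14] improve on the mean shift with densities adapted to the boundary of the event, and [9] also studies a specific control variate. These works analyze particular estimators. They leave open whether a better control variate could improve the rate of [1] or remove Assumption A.

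Lower bounds for control variates have been proved in the worst case over smoothness classes [2]. Such bounds are also known for approximation by sums of ridge functions [5, 10]. Radial functions are treated in [4, 11], and we borrow from these works the use of the thin Fourier support of ridge functions. Our problem concerns one specific non-radial integrand under an exponential weight.

In this paper we answer both questions, for a fixed mean vector and any fixed positive definite covariance matrix. Let $V_{d,K}$ be the least relative variance attainable with a mixture of $K$ mean shifts and $K$ control variates of dimension $d<N$, as defined in Section 2. The most likely point of the event gives weights $\lambda_1\ge\dots\ge\lambda_N>0$. Exactly $n\geq1$ of them tend to infinity, and the others tend to zero. We prove that, for fixed $K$,
$$V_{d,K}\asymp \ell\,\min(1,\lambda_{d+1})\prod_{i=2}^N\sqrt{1+\lambda_i}.$$
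For $d<n$, we prove that $\sqrt{\lambda_{d+1}\cdots\lambda_n}$ is a sharp threshold for $K$. With asymptotically fewer control variates, the variance of a single optimal mean shift cannot be reduced even by a constant factor.

Assumption A is exactly the case $n=1$. There the estimator of [1] has relative variance of order $\gamma^a\ell^2$, and no fixed number of one-dimensional control variates improves this order. In every other case, a fixed number of them brings no first-order gain.

Section 2 defines the class of estimators. Section 3 analyzes the mean shift, and Section 4 proves the main results. Section 5 works out examples.

## 2 Problem Setting

Let $N\ge2$, and let $Y$ be Gaussian with mean $\mu$, positive definite covariance $\Sigma$ and density $f$. We want to estimate
$$\alpha=\mathbb P_f(Y\in\mathcal E),\qquad \mathcal E=\Big\{y\in\mathbb R^N:\sum_{i=1}^Ne^{y_i}\le\gamma\Big\}.$$
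Limits are taken as $\gamma\to0$, and estimates hold for all sufficiently small $\gamma$. Positive constants $c,C$ depend only on $\mu$ and $\Sigma$ unless indicated. The symbol $\asymp$ means equality up to constant factors. We do not impose the following hypothesis of [1].

**Assumption A.** There is an index $i$ such that $\Sigma_{ij}>\Sigma_{ii}$ for all $j\ne i$.

### 2.1 Admissible Estimators

A *$d$-dimensional term* on $\mathbb R^m$ is a locally square integrable function
$$y\mapsto e^{b^ty}\,\zeta(Py),\qquad b\in\mathbb C^m,\quad P\in\mathbb R^{d\times m},\tag{1}$$
where $\zeta$ is a complex Borel function. This form is preserved by affine changes of variables, multiplication by exponentials, and restriction to almost every coordinate slice.

A *$d$-dimensional control* is the real part of an $f$-integrable $d$-dimensional term on $\mathbb R^N$. Since $\mathbb E_f[e^{b^tY}\mid PY]$ is explicit, the mean of such a control is a $d$-dimensional integral. The control $\mathbf 1\{e^{y_1}\le\gamma\}$ of [1] has $d=1$, as does any bounded function of a weighted geometric mean. The indicator of an event involving $d$ summands has dimension $d$.

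Fix $1\le d<N$ and $K\ge1$. Let $z$ be a sum of at most $K$ controls of dimension $d$, and let $g$ be a mixture of at most $K$ shifted densities $f(\cdot-\Lambda_j)$. With $Y$ drawn from $g$, we consider the unbiased estimator (compare [12])
$$T=\big(\mathbf 1_{\mathcal E}(Y)-z(Y)\big)\frac{f(Y)}{g(Y)}+\mathbb E_f[z(Y)].\tag{2}$$
The coefficients of the controls are absorbed in $z$. Both $g$ and $z$ may depend on $\gamma$ arbitrarily. For a single shift, $g/f$ is an exponential, so controls used without the likelihood ratio are covered too.

### 2.2 Performance Metric

We study
$$V_{d,K}=\inf_{g,z}\ \mathrm{var}_g[T]/\alpha^2 .$$
An estimator has bounded relative error if its relative variance stays bounded, and vanishing relative error if it tends to zero. Our lower bounds start from the identity
$$\mathrm{var}_g[T]=\int(\mathbf 1_{\mathcal E}-\tilde z)^2\frac{f^2}{g}\,dy,\qquad \tilde z=z+(\alpha-\mathbb E_f[z])\frac gf.\tag{3}$$
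Each control is a sum of two conjugate terms, and $g/f$ is a combination of at most $K$ exponentials. Hence $\tilde z$ is a sum of at most $3K$ terms of dimension $d$.

## 3 Mean-Shifting Approach

Let $y^*$ maximize $f$ on the convex set $\mathcal E$, and put $f_*=f(y^*)$. For small $\gamma$, the optimality conditions give $\theta>0$ such that
$$\lambda:=\Sigma^{-1}(\mu-y^*)=\theta p,\qquad p_i=e^{y_i^*}/\gamma,\qquad \sum_ip_i=1.\tag{4}$$
Let $V^*$ be the relative variance of IS with the single shift $\Lambda^*=y^*-\mu$ and no control. Clearly $V_{d,K}\le V^*$.

The sizes of the weights $\lambda_i$ follow from a recursion. Start with $U_0=\{1,\dots,N\}$ and $\Sigma^{(1)}=\Sigma$. At step $k$, let $\nu^{(k)}$ minimize $\frac12\nu^t\Sigma^{(k)}\nu-\mathbf 1^t\nu$ over nonnegative vectors indexed by $U_{k-1}$. Put $a_i=(\Sigma^{(k)}\nu^{(k)})_i-1$, which is nonnegative by optimality. Split $U_{k-1}$ into three parts:

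- the nonempty set $I_k$ where $\nu_i^{(k)}>0$, on which $a_i=0$;
- the set $U_k$ where $\nu^{(k)}_i=a_i=0$;
- the *discarded* indices, where $a_i>0$.

Stop if $U_k$ is empty. Otherwise let $\Sigma^{(k+1)}$ be the conditional covariance, under $\Sigma^{(k)}$, of the coordinates in $U_k$ given those in $I_k$. Put $I=\bigcup_kI_k$. We call $n=|I|$ the *effective dimension*.

The iterated logarithms in the next lemma were found by Laub et al. [8, Theorem 3.1] for the saddle point of the Laplace transform, which solves the same equations. We include a short proof.

**Lemma 1.** *Let $\ell_1=\ell$ and $\ell_{k+1}=\log\ell_k$.*

*(a) If $i\in I_k$, then $\lambda_i\sim\nu_i^{(k)}\ell_k$.*

*(b) If $i$ is discarded at step $k$, then $\log\lambda_i\sim-a_i\ell_k$. If $U_1$ is empty, then $\lambda_i\asymp\ell\gamma^{a_i}$ for every discarded $i$.*

*(c) Assumption A holds if and only if $n=1$.*

*Proof.* By (4), with $t=\ell+\log\theta$ and componentwise logarithms,
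$$\Sigma\lambda+\log\lambda=t\mathbf 1+O(1).\tag{5}$$
Since $|\Sigma\lambda|=|\mu-y^*|\ge\ell-C$, we have $t\to\infty$. Write $\nu=\nu^{(1)}$ and $e=\lambda-t\nu$. Then
$$e^t\Sigma e=-t\lambda^t(\Sigma\nu-\mathbf 1)-e^t\log\lambda+O(|e|).$$
The first term on the right is nonpositive. For $i\in I_1$, monotonicity gives $-e_i\log\lambda_i\le-e_i\log(t\nu_i)$. For the other indices, $-e_i\log\lambda_i=-\lambda_i\log\lambda_i\le1$. Hence $e=O(\log t)$. It follows that $\theta\asymp t\sim\ell$, and that $\log\lambda_i=-a_it+O(\log t)$ for discarded indices. This proves the first assertions of (a) and (b) for $k=1$.

Write $I_1=\mathsf I$ and $U_1=\mathsf U$. We have $\Sigma_{\mathsf{II}}\nu_{\mathsf I}=\mathbf 1$ and $\Sigma_{\mathsf{UI}}\nu_{\mathsf I}=\mathbf 1$. The rows of (5) in $\mathsf I$ give
$$\lambda_{\mathsf I}=(t-\log t)\nu_{\mathsf I}-\Sigma_{\mathsf{II}}^{-1}\Sigma_{\mathsf{IU}}\lambda_{\mathsf U}+O(1).$$
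Substitution into the rows in $\mathsf U$ yields $\Sigma^{(2)}\lambda_{\mathsf U}+\log\lambda_{\mathsf U}=(\log t)\mathbf 1+O(1)$. This is (5) with $\log t$ in place of $t$, so induction handles all later steps.

If $\mathsf U$ is empty, then $t-\log t=\ell+O(1)$ gives $\lambda=\ell\nu+O(1)$. By (5), $\log\lambda_i=\log\ell-a_i\ell+O(1)$ for discarded $i$.

Finally, $n=1$ means that $I_1=\{i\}$ and $U_1$ is empty. This happens exactly when $\Sigma_{ji}/\Sigma_{ii}>1$ for all $j\ne i$. ∎

From now on we label the summands so that $\lambda_1\ge\dots\ge\lambda_N$. Then $I=\{1,\dots,n\}$ and $p_1\ge1/N$. There are finitely many labelings, so in limit arguments we may assume that the labeling is constant. By Lemma 1, $\theta\asymp\ell$ and $p$ has a limit $\bar p$. Define
$$\kappa=\theta\prod_{i=2}^N\sqrt{1+\lambda_i}.$$

We use the following coordinates, where $2\le i\le N$:
$$x=y-y^*,\qquad u=-\lambda^tx,\qquad v_i=x_i-x_1,\qquad w_i=\sqrt{1+\lambda_i}\,v_i,\qquad \xi=(u,w).$$
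Then $x_1=-u/\theta-\sum_{i\ge2}p_iv_i$. With $q=x^t\Sigma^{-1}x$, direct computation gives
$$dy=\frac{d\xi}{\kappa},\qquad f=f_*e^{-u-q/2},\qquad \mathcal E=\{u\ge\Psi(w)\},\tag{6}$$
$$\Psi(w)=\theta\log\Big(p_1+\sum_{i\ge2}p_ie^{v_i}\Big)-\sum_{i\ge2}\lambda_iv_i .$$

Write $\xi'=(u,w_2,\dots,w_n)$ and $\xi''=(w_{n+1},\dots,w_N)$. Let $\Gamma$ be the conditional covariance of $Y_{I^c}$ given $Y_I$, and put $\varrho(\xi'')=\exp(-\frac12\xi''^t\Gamma^{-1}\xi'')$. If $n=N$, then $\varrho=1$ and integrals over $\xi''$ are omitted.

**Lemma 2.** *The function $\Psi$ is convex and vanishes at $0$ together with its gradient. Moreover:*

*(a) For $w$ in any fixed bounded set, $\nabla^2\Psi$ lies between positive constant multiples of $\mathrm{diag}\big(\lambda_i/(1+\lambda_i)\big)_{i\ge2}$.*

*(b) Everywhere, $q\ge c|v|^2$ and $\Psi(w)+|v|^2\ge c|w|-C$.*

*(c) Locally uniformly in $\xi$, we have $e^{-q/2}\to\varrho(\xi'')$ and*
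$$\Psi\to Q:=\frac12\sum_{i=2}^nw_i^2-\frac12\Big(\sum_{i=2}^n\sqrt{\bar p_i}\,w_i\Big)^2.$$

*Proof.* The Hessian in $v$ is $\theta(\mathrm{diag}(\tilde p)-\tilde p\tilde p^t)$, where $\tilde p_i=p_ie^{v_i}/(p_1+\sum_{j\geq2}p_je^{v_j})$ for $i\ge2$. By Cauchy–Schwarz, it lies between $(1-\sum\tilde p_i)\,\theta\,\mathrm{diag}(\tilde p)$ and $\theta\,\mathrm{diag}(\tilde p)$. For bounded $v$, we have $\tilde p_i\asymp p_i$ and $1-\sum\tilde p_i\asymp1$. This proves convexity and (a).

The bound on $q$ is immediate. The convex function $\Psi+|v|^2$ vanishes at $0$ and, by (a), is at least $c$ on $|w|=1$. This gives (b).

For bounded $\xi$, we have $x\to(0,\xi'')$ and $\tilde p_i/p_i\to1$ for $i\le n$. Hence $\nabla^2\Psi\to\nabla^2Q$. Since $\Gamma^{-1}=(\Sigma^{-1})_{I^cI^c}$, (c) follows. ∎

Laplace's method now gives the benchmark for the control variates. Put $c_0=\max f$ and
$$c_I=c_0\int\varrho=(2\pi)^{-n/2}|\Sigma_{II}|^{-1/2},\qquad M_k=\int_{\{u\ge Q\}}e^{-ku}\,d\xi'=\frac{(2\pi)^{(n-1)/2}}{k^{(n+1)/2}\sqrt{\bar p_1}} .$$
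The last formula uses $\det\nabla^2Q=\bar p_1$.

**Proposition 1.** *We have $\alpha\sim f_*\kappa^{-1}M_1\int\varrho$ and*
$$V^*\sim\frac{\kappa M_2}{c_IM_1^2}\sim2^{-n/2}\sqrt{\pi\,|\Sigma_{II}|\,\theta\,\lambda_1\cdots\lambda_n}\asymp\kappa.\tag{7}$$

*Proof.* The shifted density is $g^*=c_0e^{-q/2}$. By (6),
$$\alpha=\frac{f_*}\kappa\int_{\mathcal E}e^{-u-q/2}d\xi,\qquad \int_{\mathcal E}\frac{f^2}{g^*}\,dy=\frac{f_*^2}{c_0\kappa}\int_{\mathcal E}e^{-2u-q/2}d\xi .$$
On $\mathcal E$ we have $u\ge\Psi\ge0$. By Lemma 2(b), both integrands in $\xi$ are at most $Ce^{-u/2-c|w|}$. By Lemma 2(c) and dominated convergence, the integrals tend to $M_1\int\varrho$ and $M_2\int\varrho$. Since $\kappa\to\infty$, (7) follows. ∎

## 4 Limits of Control Variates

We need to show that a sum $W$ of low-dimensional terms cannot approximate the indicator of a curved set. We do this by constructing test functions that annihilate $W$.

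Write $\hat\psi(\omega)=\int\psi(\xi)e^{\mathrm i\omega^t\xi}d\xi$, and let $\|\cdot\|_G$ be the $L^2$ norm on a set $G$. The *spectrum* of the term (1) is the affine space $-\mathrm ib+P^t\mathbb C^d$. Let $\Omega\ni0$ be compact. We call $B$ a *multiplier for $W$ with range $\Omega$* if:

- $B$ is the Fourier transform of a distribution supported in $\Omega$;
- $0\le B\le1$ on $\mathbb R^m$;
- $B$ vanishes on the spectrum of every term of $W$.

**Lemma 3.** *Let $B$ be such a multiplier. Let $\sigma$ be real and locally square integrable, let $F$ be compact, and suppose $\varphi=\sigma\mathbf 1_F\neq0$. Then*
$$\|\sigma-W\|_{F+\Omega}\ge\|\varphi\|-\varepsilon\|\sigma\|_{F+\Omega},\qquad\text{where }\ \varepsilon^2=\frac{\int(1-B)|\hat\varphi|^2}{\int|\hat\varphi|^2}.$$

*Proof.* Define $\psi$ by $\hat\psi=B\hat\varphi$. It is supported in $F+\Omega$. By Plancherel's theorem, $\|\psi\|\le\|\varphi\|$ and $\|\psi-\varphi\|\le\varepsilon\|\varphi\|$.

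For each term (1) of $W$, the image under $P$ of the measure $\psi(\xi)e^{b^t\xi}d\xi$ has Fourier transform $\omega'\mapsto\hat\psi(-\mathrm ib+P^t\omega')=0$. This image is therefore zero, so $\int\psi W=0$. Consequently
$$\|\varphi\|\,\|\sigma-W\|_{F+\Omega}\ge\Big|\int\psi\sigma\Big|\ge\|\varphi\|^2-\varepsilon\|\varphi\|\,\|\sigma\|_{F+\Omega}.\qquad∎$$

The first multiplier is suited to thin sets.

**Lemma 4.** *Let $W$ be a sum of $J$ terms of dimension $d$ on $\mathbb R^{d+1}$. Suppose every line meets $F$ in a set of length at most $\rho$. Then there is a multiplier for $W$, with range the unit ball, such that $\varepsilon^2\le J^2\rho$ for $\varphi=\mathbf 1_F$.*

*Proof.* Let $S(t)=\int J(1-J|r|)_+e^{\mathrm itr}dr$. For real $t$, we have $0\le S(t)\le1$ and $S(\mathrm it)\ge1$.

For the $k$-th term, choose a unit vector $h_k\in\ker P_k$. On its spectrum, $h_k^t\omega$ equals a constant $s_k+\mathrm is_k'$, with $s_k,s_k'$ real. Thus
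$$B(\omega)=\prod_{k=1}^J\Big(1-\frac{S(h_k^t\omega-s_k)}{S(\mathrm is_k')}\Big)$$
is a multiplier. Each factor comes from a measure supported in the ball of radius $1/J$, so the range is the unit ball.

On real vectors, $1-B\le\sum_kS(h_k^t\omega-s_k)$. By Plancherel's theorem,
$$(2\pi)^{-d-1}\int S(h_k^t\omega-s_k)|\hat\varphi|^2d\omega\le J\int_F\big|\{r:\xi+rh_k\in F\}\big|\,d\xi\le J\rho|F|.$$
Summing over $k$ concludes the proof. ∎

The second multiplier captures the exact number of terms needed. It adapts the dimension count used to bound the number of nodes of cubature formulas [13]. Let $\mathcal C$ be the product of $n$ standard Cauchy distributions.

**Lemma 5.** *Let $W$ be a sum of $J$ terms of dimension $d<n$ on $\mathbb R^n$, and let $D_1\ge\dots\ge D_n\ge1$ be integers. There is a multiplier for $W$ with range $\prod_i[-8D_i,8D_i]$ such that*
$$\int(1-B)\,d\mathcal C\le\frac{n^dJ}{\prod_{i>d}(D_i+1)}+n2^{-D_n}.$$

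*Proof.* Let $\mathcal P$ be the space of complex polynomials of degree at most $D_i$ in each $\omega_i$. Its dimension is $D=\prod_i(D_i+1)$. Put $G=\prod_i(1+\omega_i^2)^{D_i}$, and give $\mathcal P$ the inner product of $L^2(G^{-1}d\mathcal C)$.

Under $\mathcal C$, the ratios $(1+\mathrm i\omega_i)/(1-\mathrm i\omega_i)$ are independent and uniform on the unit circle. Hence the polynomials
$$\prod_i(1+\mathrm i\omega_i)^{j_i}(1-\mathrm i\omega_i)^{D_i-j_i},\qquad 0\le j_i\le D_i,$$
form an orthonormal basis. Each has squared modulus $G$ on $\mathbb R^n$. Therefore the squared moduli of any orthonormal basis sum to $DG$ there.

Consider one spectrum. Scanning $\omega_1,\omega_2,\dots$ in order, select coordinates $\omega_{j_1},\omega_{j_2},\dots$ on it, at most $d$ in number. Each $\omega_i$ is then an affine function of the selected coordinates with $j_s\le i$. The restriction of an element of $\mathcal P$ has degree at most $\sum_{i\ge j_s}D_i\le nD_s$ in $\omega_{j_s}$. So vanishing on this spectrum imposes at most $n^d\prod_{s\le d}(D_s+1)$ linear conditions.

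Let $(e_j)$ be an orthonormal basis of the subspace of $\mathcal P$ that vanishes on all $J$ spectra, and set
$$B_0(\omega)=\frac1{D\,G(\omega)}\sum_je_j(\omega)\overline{e_j(\bar\omega)}.$$
Then $0\le B_0\le1$ on $\mathbb R^n$. Also, $\int(1-B_0)\,d\mathcal C$ is the codimension of this subspace divided by $D$. It is thus at most $n^dJ/\prod_{i>d}(D_i+1)$.

It remains to remove the poles of $B_0$. Define
$$\Theta_k(s)=\sum_{j=0}^k\binom{2k}jt^j(1-t)^{2k-j},\qquad t=\frac{\cos^2(2s)}{\cosh^22}.$$
This trigonometric polynomial has degree at most $8k$. It is divisible by $(1-t)^k$, so it vanishes to order at least $k$ at $s=\pm\mathrm i$. For real $s$, we have $0\le t\le1/8$, and hence $0\le1-\Theta_k\le(4t)^k\le2^{-k}$.

The function $B=B_0\prod_i\Theta_{D_i}(\omega_i)$ is therefore entire and vanishes on the spectra. It is bounded by a polynomial in $|\omega|$ times $\exp(\sum_i8D_i|\mathrm{Im}\,\omega_i|)$. By the Paley–Wiener–Schwartz theorem [7, Theorem 7.3.1], an entire function with this bound is the Fourier transform of a distribution supported in $\prod_i[-8D_i,8D_i]$. Finally, $0\le B\le1$ and $1-B\le1-B_0+n2^{-D_n}$ on $\mathbb R^n$. ∎

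Our first main result gives the optimal order for a bounded number of controls.

**Theorem 1.** *Let $1\le d<N$ and $\delta=\min(1,\lambda_{d+1})$. For all sufficiently small $\gamma$ and all $K\ge1$,*
$$c\,K^{-4}\kappa\delta\le V_{d,K}\le C\kappa\delta .$$
*If $d<n$, the upper bound is attained by the shift $\Lambda^*$ alone. If $d\ge n$, it is attained by any single shift within distance one of $\Lambda^*$ together with the control $z=\mathbf 1\{\sum_{i\le d}e^{y_i}\le\gamma\}$.*

*Proof.* We begin with the lower bound. On any fixed box in $\xi$, the vector $x$ is bounded, so $f\ge cf_*$. Also $g\le c_0$ and $\alpha\asymp f_*/\kappa$. By (3) and (6), it suffices to find a fixed box on which
$$\int(\mathbf 1_{\mathcal E}-\tilde z)^2d\xi\ge c\,\delta K^{-4}.\tag{8}$$

Fix $w_{d+2},\dots,w_N\in[-1,1]$, and work on the slice with coordinates $(u,w_2,\dots,w_{d+1})$. For $0<\tau\le\delta$, put
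$$\sigma=\mathbf 1_{\mathcal E}(u,w)-\mathbf 1_{\mathcal E}(u-\tau,w)=\mathbf 1\{\Psi\le u<\Psi+\tau\},\qquad W=\tilde z(u,w)-\tilde z(u-\tau,w).$$
On almost every slice, $W$ is a sum of at most $3K$ terms, since translation leaves $b$ and $P$ unchanged. Let $F=\{|w|_\infty\le1,\ \Psi\le u\le\Psi+\tau\}$, and let $\Omega$ be the unit ball. Then $\|\sigma\mathbf 1_F\|^2=2^d\tau$ and $\|\sigma\|^2_{F+\Omega}\le4^d\tau$.

Take a line in the slice with unit direction $(h_0,h')$, and follow $u-\Psi$ along its part in $|w|_\infty\le1$. By Lemma 2(a), $|\nabla\Psi|\le C$ there. If $|h'|$ is below a small constant, the derivative of $u-\Psi$ has modulus at least $1/2$. Otherwise its second derivative is at most $-c\delta$, again by Lemma 2(a). In both cases the line meets $F$ in a set of length at most $C\sqrt{\tau/\delta}$.

Lemma 4 gives $\varepsilon^2\le CK^2\sqrt{\tau/\delta}$. Choose $\tau=c\delta K^{-4}$, with $c$ so small that $\varepsilon\le2^{-d/2-1}$. Lemma 3 then gives $\|\sigma-W\|_{F+\Omega}\ge\frac12\sqrt\tau$. The left side is at most twice the norm of $\mathbf 1_{\mathcal E}-\tilde z$ on a fixed box of the slice. Squaring and integrating over the slices proves (8).

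For $d<n$, the upper bound is Proposition 1. Suppose $d\ge n$, so that $\delta=\lambda_{d+1}$. The stated control is $\mathbf 1\{u\ge\Psi_d\}$, where $\Psi_d$ is obtained from $\Psi$ by deleting the terms $i>d$ inside the logarithm. Let $w^\circ$ be $w$ with the coordinates $i>d$ set to zero. Then
$$0\le\Psi-\Psi_d\le N^2\delta e^{|v|},\qquad \Psi_d(w)=\Psi_d(w^\circ)-\sum_{i>d}\lambda_iv_i\ge\Psi(w^\circ)-C(1+|v|).$$
For a shift within distance one of $\Lambda^*$, we have $f^2/g\le Cf_*^2e^{-2u-q/4}$. Hence
$$\mathrm{var}_g[T]\le\int_{\{\Psi_d\le u<\Psi\}}\frac{f^2}g\,dy\le\frac{Cf_*^2\delta}\kappa\int e^{-2\Psi(w^\circ)+C|v|-c|v|^2}dw .$$
The last integral is bounded, by Lemma 2(b) at $w^\circ$ and because $|w_i|\le\sqrt2|v_i|$ for $i>d$. Dividing by $\alpha^2$ completes the proof. ∎

For $d<n$, Theorem 1 leaves room for a large constant-factor gain. The second main result excludes it, and determines how many controls are needed before a gain appears.

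**Theorem 2.** *Let $1\le d<n$ and $K_d=\sqrt{\lambda_{d+1}\cdots\lambda_n}$, which tends to infinity. Let $K$ depend on $\gamma$.*

*(a) If $K/K_d\to0$, then $V_{d,K}/V^*\to1$.*

*(b) If $K/K_d\to\infty$, then $V_{d,K}/V^*\to0$.*

*Proof.* Put $\sigma=e^{-u}\mathbf 1_{\mathcal E}$ and $\sigma_\infty(\xi')=e^{-u}\mathbf 1\{u\ge Q\}$, so that $\|\sigma_\infty\|^2=M_2$.

(a) Take any admissible $g$ and $z$, and put $W=e^{-u}\tilde z$. All estimates below are uniform in this choice. Fix $R>1$ and $0<\eta<1$, and set
$$F=[-R,R]^n,\qquad D_1=\lfloor\eta\theta\rfloor,\qquad D_i=\lfloor\eta\sqrt{\lambda_i}\rfloor\quad(2\le i\le n).$$
View $W$ as a function of $\xi'$. Its spectra do not depend on $\xi''$. Lemma 5 therefore gives one multiplier $B$ for almost all slices, with range $\Omega=\prod_i[-8D_i,8D_i]$ and
$$\int(1-B)\,d\mathcal C\le\frac{3n^dK}{\eta^{n-d}K_d}+n2^{-D_n}\to0 .$$
Since $0\le1-B\le1$, it follows that $\int(1-B)|\widehat{\sigma_\infty\mathbf 1_F}|^2d\omega\to0$. By Lemma 2(c), $\sigma\mathbf 1_F\to\sigma_\infty\mathbf 1_F$ in $L^2$, uniformly for $|\xi''|\le R$. So the quantity $\varepsilon$ of Lemma 3 tends to zero uniformly on these slices.

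Consider the window $\xi'\in F+\Omega$, $|\xi''|\le R$. For small $\gamma$, we have $|u|\le9\eta\theta$ there, and $|v_i|\le9\eta$ for $i\le n$. Hence
$$x=(0,\xi'')+O(\eta).\tag{9}$$
In particular $v$ is bounded on the window, so $\|\sigma\|_{F+\Omega}$ is bounded by Lemma 2(b). Lemma 3 yields
$$\|\sigma-W\|_{F+\Omega}^2\ge\|\sigma_\infty\mathbf 1_F\|^2-o(1).\tag{10}$$

We next bound the weight $f^2/g$ on the window. By (9),
$$f^2\ge f_*^2e^{-2u}\varrho(\xi'')^2e^{-C\eta R}.$$
Factor each component of $g$ into the marginal density of $x_I$ and the conditional density of $x_{I^c}$. The first factor is at most $c_I$. By (9), the second is at most the supremum, over a ball of radius $C\eta$ around $\xi''$, of a fixed Gaussian density with covariance $\Gamma$. This supremum has integral at most $1+C\eta$, whatever the mean of that density. Averaging over the components, we obtain a function $\bar g$ with
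$$g\le\bar g(\xi'')\ \text{ on the window},\qquad \int\bar g\le c_I(1+C\eta).$$

Combining (3), (10) and Cauchy–Schwarz gives
$$\begin{aligned}\mathrm{var}_g[T]&\ge\frac{f_*^2e^{-C\eta R}}\kappa\int_{|\xi''|\le R}\frac{\varrho^2}{\bar g}\,\|\sigma-W\|^2_{F+\Omega}\,d\xi''\\&\ge\frac{f_*^2e^{-C\eta R}}{\kappa\,c_I(1+C\eta)}\Big(\int_{|\xi''|\le R}\varrho\Big)^2\big(\|\sigma_\infty\mathbf 1_F\|^2-o(1)\big).\end{aligned}$$
Divide by $\alpha^2\kappa$ and use Proposition 1. Let $\gamma\to0$, then $\eta\to0$, then $R\to\infty$. We get $\liminf V_{d,K}/\kappa\ge M_2/(c_IM_1^2)$. By (7) and $V_{d,K}\le V^*$, this proves (a).

(b) Take $g=g^*$ and $z=e^uW$, with $W$ real and to be chosen. By (6) and Proposition 1,
$$\frac{\mathrm{var}_g[T]}{\alpha^2V^*}\le C\|\sigma-W\|_*^2,\qquad\text{where }\ \|h\|_*^2=\int h^2e^{-q/2}d\xi .$$
Fix $\epsilon>0$. Choose a real Schwartz function $\chi(\xi')$ with compactly supported Fourier transform and $\|\chi-\sigma_\infty\|\le\epsilon$. By Lemma 2 and dominated convergence, $\limsup\|\sigma-\chi\|_*\le C\epsilon$.

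For $H\ge1$ and $j=(j_{d+1},\dots,j_n)\in\mathbb Z^{n-d}$, let $\chi_j$ be $\chi$ translated by $Hj_i\sqrt{1+\lambda_i}$ in each $w_i$, $d<i\le n$. Put $W=\sum_j\chi_j$. By Poisson summation, $W$ is a trigonometric polynomial in $w_{d+1},\dots,w_n$. It has at most $C_{\chi,H}K_d$ monomials, whose coefficients are bounded functions of $(u,w_2,\dots,w_d)$. Since $e^uf$ is a multiple of $g^*$, each monomial of $z$ is $f$-integrable. Thus $z$ is admissible for small $\gamma$.

Let $j\ne0$. Within distance $H|j|/2$ of the center of $\chi_j$, we have $|v|\ge H|j|/2$. Outside this ball, $\chi_j$ decays faster than any power. Using $q\ge c|v|^2$, we obtain $\|\chi_j\|_*\le C_\chi(H|j|)^{-n}$. These bounds are summable over $\mathbb Z^{n-d}\setminus\{0\}$, and their sum is at most $\epsilon$ for large $H$. Hence $\limsup V_{d,K}/V^*\le C\epsilon^2$, and $\epsilon$ was arbitrary. ∎

We can now answer the two questions of the introduction.

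**Corollary 1.** *Let $K$ be fixed.*

*(a) Suppose Assumption A holds with $i=1$, and let $a=\min_{j\ne1}\Sigma_{1j}/\Sigma_{11}-1$. Then $V_{1,K}\asymp\gamma^a\ell^2$. The estimator of [1], with coefficient $-1$ or with the optimal coefficient, has relative variance of this order.*

*(b) Suppose Assumption A fails. Then $V_{1,K}\sim V^*\ge c\,\ell\sqrt{\log\ell}$. No estimator (2) with $K$ one-dimensional controls has bounded relative error.*

*Proof.* (a) Lemma 1 gives $\kappa\asymp\ell$ and $\lambda_2\asymp\ell\gamma^a$, so Theorem 1 gives the order. The shift used in [1] is $(\log\gamma-\mu_1)/\Sigma_{11}$ times the first column of $\Sigma$. Up to $o(1)$, the shift $\Lambda^*=-\Sigma\lambda$ is a multiple of the same column, with first coordinate $\log\gamma-\mu_1$. The two shifts thus differ by $o(1)$. The upper bound of Theorem 1 applies with coefficient $-1$, and the optimal coefficient can only do better.

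(b) By Lemma 1, $n\ge2$ and $\lambda_2\ge c\log\ell$. Apply Theorem 2(a) and (7). ∎

## 5 Examples

We illustrate the results on three models. All statements are asymptotic consequences of Section 4.

**The example of [1].** Here $N=4$, $\Sigma_{11}=1$ and $\Sigma_{1j}=2$ for $j=2,3,4$. Hence $\lambda_2\asymp\lambda_3\asymp\lambda_4\asymp\gamma\ell$. For fixed $K$ and each $d\in\{1,2,3\}$, we get $V_{d,K}\asymp\gamma\ell^2$. Even three-dimensional controls do not improve the order achieved by the single control of [1].

**Nondegenerate covariance.** The condition of [6] says that $U_1$ is empty. In that case
$$V^*\asymp\ell^{(n+1)/2},\qquad K_d\asymp\ell^{(n-d)/2}\quad(d<n).$$
If $n<N$, one $n$-dimensional control gives $V_{n,1}\asymp\gamma^a\ell^{(n+3)/2}$, where $a$ is the least $a_i$ over the discarded indices. So $n$ is exactly the dimension at which a fixed number of controls starts to give vanishing relative error. For independent summands, $n=N$, and the threshold for one-dimensional controls is $\ell^{(N-1)/2}$.

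**Asian averages.** Let $\Sigma_{ij}=\min(t_i,t_j)$, with $0=t_0<t_1<\dots<t_N$. Since $\Sigma_{1j}=\Sigma_{11}$ for all $j$, this matrix lies on the boundary of Assumption A. The recursion gives $I_k=\{k\}$ and $\lambda_k\sim\ell_k/(t_k-t_{k-1})$. Thus $n=N$. For every $d<N$ and fixed $K$,
$$V_{d,K}\sim V^*\sim2^{-N/2}\sqrt{\pi/t_1}\;\ell\,\sqrt{\ell_2\ell_3\cdots\ell_N}.$$
No fixed number of controls of dimension below $N$ gives a first-order gain. This includes controls based on the geometric average. The iterated logarithms grow very slowly, so this formula describes only the far tail.

## 6 Conclusion

We determined, for every positive definite covariance matrix, the optimal order of the relative variance of mean-shifting IS with a fixed number of $d$-dimensional control variates. Below the effective dimension, we also found the sharp threshold on the number of controls needed for a gain. Among estimators with a fixed number of shifts and one-dimensional controls, that of [1] is rate-optimal under Assumption A, and this assumption cannot be weakened.

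The lower bounds concern mixtures of mean shifts. They do not apply to samplers that change the covariance or follow the boundary of the event, such as those of [3, 9, 14]. We do not claim that the factor $K^{-4}$ in Theorem 1 is optimal.
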